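# The Price of Unknown Clusters: Minimax-Optimal Active-Data Augmentation in Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner holds $N_{\rm off}$ pairwise comparisons logged by $U$ users. An unknown subset of these users share the preferences of a test user, who can be asked $N$ further comparisons. The existing algorithm for this problem recognizes similar users only when their individual logs cover all $d$ feature directions. We remove this requirement and determine the cost of not knowing the clusters.

The cost is governed by the *total leverage* $k\in[1,\min\{U,d\}]$, which is computable from the logged features. Suppose that the test user's cluster covers the optimal policy with coefficient $C$. For $U,C\le d$ and under mild range conditions, the minimax suboptimality, when below one, is

$$\tilde\Theta\left(\sqrt{C\,\min\Big\{\frac dN,\ \frac{d}{N_{\rm off}}+\frac kN\Big\}}\right).$$

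The upper bound needs no per-user coverage, no separation between clusters and no bound on their number. The lower bound holds for two clusters and arbitrary adaptive queries. The main tool is a gluing theorem: a single estimate can match every user's local estimate in that user's own norm, at a query cost that depends on $d$ only logarithmically. A polynomial-time variant attains the same rate with the cluster size in place of $k$.

## 1 Introduction

Preference data for language-model alignment and recommendation come from many people. These people disagree, and they are shown different things. One annotator compares programs, another compares summaries, and nobody's log covers the whole feature space. A personalized policy must therefore be assembled from the logs of several like-minded users, without knowing who they are.

Liu, Ghaffari, Wang, Liu, Hajiesmaili and Joe-Wong [1] formalized this task as *offline clustering of preference learning*. They asked whether similar users can be exploited without coverage assumptions, and how a small active budget should be spent. Their method links users whose estimates are confidently close, pools the linked logs, and queries the directions that the pooled data cover least.

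Two difficulties remain.

1. *Users with incomplete logs cannot be linked.* The confidence radius in [1] exceeds one whenever a user's Gram matrix is singular. Two such users are linked only if the clustering threshold exceeds the diameter of the parameter set. Some obstacle is unavoidable, since logs on disjoint subspaces cannot reveal whether their authors agree.
2. *The queries do not help to decide whom to trust.* In [1] the cluster is fixed before the first query. Yet queries are the only way around the obstacle above.

This paper answers the resulting question: *how many active queries make logs from unknown clusters as useful as logs from a known cluster?* The answer is $(k/d)N_{\rm off}$, up to logarithmic factors. Table 1 summarizes the results.

**Table 1.** Suboptimality, omitting logarithmic factors and the link constant $\kappa$.

| Result | Setting | Suboptimality |
|---|---|---|
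| Previous [2] | Known cluster, no queries | $\sqrt{Cd/N_{\rm off}}$ |
| Previous [1] | Pools individually covered users | $\sqrt d\,(1+\hat\gamma\sqrt{N_{\mathcal W}})/\sqrt{\lambda_{\min}+N/d}$ |
| Theorem 3 | Arbitrary logs | $\sqrt{C\,((d+\lvert S^*\rvert)/N_{\rm off}+k/N)}$ |
| Theorem 4 | Arbitrary logs, polynomial time | $\sqrt{C\,(d/N_{\rm off}+\lvert S^*\rvert/N)}$ |
| Theorem 5 | Minimax rate for $U\le d$ | $\sqrt{C\min\{d/N,\ d/N_{\rm off}+k/N\}}$ |

Here $S^*$ is the test user's cluster and $C\ge1$ bounds its coverage coefficient. In the second row, $\hat\gamma$ is the clustering threshold, $N_{\mathcal W}$ counts wrongly pooled samples, and $\lambda_{\min}$ is the least eigenvalue of the final information matrix.

The contributions are as follows.

**(i) Local estimates without coverage.** From offline data alone, all members of a cluster can be estimated on their own comparisons with total squared error $\tilde O(d+|S^*|)$. The other users do not affect this bound (Theorem 1).

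**(ii) Gluing by active queries.** Given any local estimates, an efficient procedure finds one parameter that is as accurate as each of them on the corresponding user's comparisons. The additive cost for a user is proportional to the *largest eigenvalue* of that user's whitened Gram matrix. Relearning the same directions would cost its *trace* (Theorem 2).

**(iii) Policy guarantees.** The resulting policy competes with every subset of users at once, with no threshold to tune (Theorem 3). Its bound scales as $1/\sqrt\kappa$, the dependence left open in [1]. The offline step behind this result takes exponential time. Theorem 4 avoids that step and remains minimax optimal when $k$ is of order $U\le d$.

**(iv) A matching lower bound.** Even with two clusters and unlimited offline data, accuracy $\varepsilon$ requires $\tilde\Omega(Ck/\varepsilon^2)$ queries (Theorem 5).

Section 2 reviews related work and Section 3 gives the setting. Sections 4 and 5 treat the offline and active phases, and Section 6 gives the minimax rate. All proofs are in the appendices.

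## 2 Related Works

**Heterogeneous preference learning.** Clustering of bandits [3] and its dueling and offline versions [4, 5] assume item regularity, under which each user's data eventually cover every direction. The closest work, [1], drops this assumption, but its linking rule still uses each user's least eigenvalue. Kim [6] removes eigenvalue lower bounds in multi-task regression, with a majority of related tasks and rates that depend on a balancedness constant. Jain et al. [7] learn regressions from heterogeneous batches under hypercontractivity and bounded condition numbers.

**Learning with a few trusted samples.** Semi-verified learning [8] uses a small trusted sample to filter a large untrusted one. Mansour et al. [9] select a mixture of $U$ sources using $N$ target samples. They pay $\tilde O(\sqrt{U/N})$ in excess risk and search a grid of size exponential in $U$. In the linear model studied here, the corresponding penalty is $\tilde O(k/N)$, or $\tilde O(|S^*|/N)$ in polynomial time. Sharp offline-to-online results for linear bandits [10] assume that the offline data come from the target parameter.

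**Origins of the techniques.** Algorithm 1 combines mixing past posteriors [11] with the standard analysis of tempered posteriors [12]. Algorithm 2 uses the fixed-point principle of $\Phi$-regret minimization and defensive forecasting [13, 14]; see [15] for a recent treatment. Its weight update is of the second-order type in [16]. Reweighting data by gradient alignment is a known heuristic [17], and penalizing the optimal value is a known form of pessimism [18]. Reward differences are estimated by inverse binomial sampling [19].

When all users have the same Gram matrix, Theorem 2 reduces to model-selection aggregation [20]. For diagonal matrices it is a multi-group guarantee, a subject where fast rates are studied in [21]. Total leverage is the total sensitivity [22] of the users' quadratic forms. The lower bound uses a first-differing-bit identity familiar from quantum query complexity.

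## 3 Setting

**Notations.** For $A\succeq0$, write $\|y\|_A^2=y^\top Ay$ and $\|y\|_{A^{-1}}^2=\sup_\theta\{2\langle y,\theta\rangle-\|\theta\|_A^2\}$. The latter is infinite outside the range of $A$. The sigmoid is $\sigma(x)=1/(1+e^{-x})$. The notation $\tilde O$ hides factors polylogarithmic in $d,U,N,N_{\rm off},1/\delta$ and $1/\kappa$.

### 3.1 Problem Formulation

We use the model of [1]. There are finite sets $\mathcal X$ of contexts and $\mathcal A$ of actions, a known context distribution $\rho$, and known features $\phi(x,a)\in\mathbb R^d$. A comparison $(x,a,a')$ is identified with $z=\phi(x,a)-\phi(x,a')$. Without loss of generality, the set $\mathcal Z$ of all comparisons spans $\mathbb R^d$.

Each user $u\in[U]$ has a parameter $\theta_u$ in a known compact convex set $\Theta$. Shown $z$, the user answers $y=1$ with probability $\sigma(\langle\theta_u,z\rangle)$, independently of all other answers. We assume $|\langle\theta,z\rangle|\le B$ on $\Theta\times\mathcal Z$, where $B\ge1$, and put $\kappa=\sigma'(B)$. Thus $\kappa\le1/4$ and $B\le\log(1/\kappa)$. The unit-ball normalization of [1] is a special case with $B=2$.

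User $u$ has answered fixed comparisons $z_u^1,\dots,z_u^{N_u}$. Let $\Lambda_u(\theta)$ be the negative log-likelihood of these answers, and set

$$M_u=\sum_i z_u^i(z_u^i)^\top,\qquad M_S=\sum_{u\in S}M_u,\qquad M=M_{[U]}\neq0,\qquad N_{\rm off}=\sum_uN_u .$$

The test user has parameter $\theta^*$ and cluster $S^*=\{u:\theta_u=\theta^*\}$. The learner may put $N$ adaptively chosen comparisons to the test user, with repetition allowed. It then outputs a possibly randomized policy $\hat\pi$.

Fix a reference policy $\pi_{\rm ref}$. Let $Q^\pi$ be the law of $\phi(x,a)-\phi(x,\pi_{\rm ref}(x))$ for $x\sim\rho$ and $a\sim\pi(x)$, and let $\mu(\pi)$ be its mean. If $\pi^*$ is optimal for $\theta^*$, then

$$\mathrm{SubOpt}(\hat\pi)=\langle\theta^*,\mu(\pi^*)-\mu(\hat\pi)\rangle .$$

The *coverage coefficient* of the cluster is $N_{\rm off}\|\mu(\pi^*)\|^2_{M_{S^*}^{-1}}$. It involves only the pooled logs and only the optimal policy. The *heterogeneity* of a set $S$ of users is $\Gamma_S=\sum_{u\in S}\|\theta_u-\theta^*\|_{M_u}^2$, so that $\Gamma_{S^*}=0$.

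### 3.2 Total Leverage

**Definition 1.** The leverage of user $u$ is $\ell_u=\min\{\ell\ge0:M_u\preceq\ell M\}$. Write $k_S=\sum_{u\in S}\ell_u$. The total leverage is $k=k_{[U]}$.

Since $\ell_u\le\min\{1,\operatorname{tr}(M^+M_u)\}$ and $M\preceq kM$, we have $1\le k\le\min\{U,d\}$.

**Remark 1 (Interpretation).** Suppose the users fall into $g$ specialties, with proportional Gram matrices inside each specialty. Then $k\le g$, however large $d$ and $U$ are, and even if every $M_u$ is singular. If instead $aN_uI\preceq M_u\preceq bN_uI$ for all $u$, as under item regularity, then $k\le b/a$.

## 4 Algorithm for the Pure Offline Model

Offline data cannot always tell which users agree. They can nevertheless remove most of the noise from each user's own log.

### 4.1 Algorithm Design

Let $\mathcal N\subset\Theta$ be a maximal $(1/N_{\rm off})$-separated set in the norm $\max_{z\in\mathcal Z}|\langle\cdot,z\rangle|$. By a volume comparison, $|\mathcal N|\le(1+2BN_{\rm off})^d$.

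> **Algorithm 1 (Local estimation).** Let $\nu_1$ be uniform on $\mathcal N$. For $u=1,\dots,U$:
>
> 1. Form the distribution $q_u(\theta)\propto\nu_u(\theta)e^{-\Lambda_u(\theta)/2}$ and output its mean $\tilde\theta_u$.
> 2. Set $\nu_{u+1}=\frac{U}{U+1}\nu_u+\frac1{U+1}q_u$.

Step 2 lets a cluster accumulate evidence, while all other users together can reduce the weight of its parameter by at most a factor $e$.

### 4.2 Theoretical Results for Algorithm 1

**Theorem 1.** With probability at least $1-\delta$, simultaneously for all $S\subseteq[U]$,

$$\sum_{u\in S}\|\tilde\theta_u-\theta^*\|_{M_u}^2\le E_S:=\frac{20d\log(1+2BN_{\rm off})+50|S|\log(U+1)+30\log(15/\delta)+3\Gamma_S}{\kappa}.$$

The dimension is paid once for the whole set $S$. However, $\tilde\theta_u$ is controlled only on the comparisons of user $u$, and the learner still does not know $S^*$.

## 5 Algorithm for the Active-Data Augmented Model

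### 5.1 Algorithm Design

**Input and initialization.** The inputs are local estimates $\tilde\theta_u\in\Theta$ and a distribution $Q$ on $\mathcal Z$ with $\Sigma=\mathbb E_Q[zz^\top]\succ0$. Both may depend on the offline data. Put

$$s_u=\lambda_{\max}(\Sigma^{-1/2}M_u\Sigma^{-1/2}).$$

Call $Q$ a *replay design* if, with probability $1/2$, it draws a uniformly random logged comparison. The other half is arbitrary and may target uncovered directions, as in [1]. A replay design satisfies

$$\Sigma\succeq M/(2N_{\rm off}),\qquad s_u\le2N_{\rm off}\,\ell_u. \tag{1}$$

The parameters are

$$T=\lfloor\kappa N/4\rfloor,\quad v=22B^2,\quad L=1+2\log\frac{2(U+2d+1)}\delta,\quad\zeta=\frac{32vL}T,\quad\eta_0=\sqrt{\frac L{8vT}} .$$

We assume $T\ge L$ throughout this section. Then $\zeta=\tilde O(1/(\kappa N))$.

**Auditors.** The algorithm keeps a weight on each of at most $U+2d+1$ convex functions $f_h$, called auditors.

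- Each user with $M_u\ne0$ has the auditor $f_u(\theta)=\frac{\eta_u}2\|\theta-\tilde\theta_u\|_{M_u}^2$, where $\eta_u=1/(16vs_u)$.
- Each $i\in[d]$ has two coordinate auditors $\pm\eta_0(\Sigma^{1/2}\theta)_i$.
- The policy auditor is $f_0(\theta)=\eta_0\max_\pi\{\langle\theta,\mu(\pi)\rangle+\tau\,\mathrm{Ent}(\pi)\}$. Here $\mathrm{Ent}$ is the $\rho$-average entropy and $\tau=1/(N\log|\mathcal A|)$. The maximizer is the softmax policy $\pi_\theta$, and $\nabla f_0(\theta)=\eta_0\mu(\pi_\theta)$.

**Measuring a comparison.** To *measure* $z$, ask it repeatedly until both answers have appeared. Let $I_y$ be the index of the first answer equal to $y$. Return $r=H_{I_0-1}-H_{I_1-1}$, where $H_j$ is the $j$-th harmonic number and $H_0=0$. By Lemma 2 in Appendix B, $r$ is unbiased for $\langle\theta^*,z\rangle$.

> **Algorithm 2 (Active gluing).** Set $w_{1,h}=1$ for every auditor. For $t=1,\dots,T$:
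>
> 1. *Fit.* Let $F_t=\sum_hw_{t,h}f_h/\sum_hw_{t,h}$. Find $\theta_t\in\Theta$ with $\max_{\theta\in\Theta}\langle\nabla F_t(\theta_t),\theta_t-\theta\rangle\le1/T$. Put $\pi_t=\pi_{\theta_t}$.
> 2. *Query.* Draw $z_t$ from $\frac12(Q+Q^{\pi_t})$, and let $\Sigma_t$ be the second-moment matrix of this mixture. Measure $z_t$ to get $r_t$. Put $\hat e_t=\Sigma_t^{-1}z_t(\langle\theta_t,z_t\rangle-r_t)$.
> 3. *Reweight.* With $x_{t,h}=\langle\nabla f_h(\theta_t),\hat e_t\rangle$ and $b_{t,h}=v\|\nabla f_h(\theta_t)\|^2_{\Sigma_t^{-1}}$, set $w_{t+1,h}=w_{t,h}(1+x_{t,h}+x_{t,h}^2-b_{t,h})$.
>
> Output $\bar\theta=\frac1T\sum_t\theta_t$ and $\hat\pi=\frac1T\sum_t\pi_t$. If the budget $N$ runs out, stop and output any parameter and policy.

An auditor gains weight when a descent step on its function would move $\theta_t$ toward $\theta^*$. Step 1 keeps the expected total weight nearly constant, so no auditor can keep gaining. In particular, no user can remain much more accurate than the learner on that user's own comparisons.

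Step 1 is smooth convex minimization. Given linear optimization over $\Theta$, the Frank–Wolfe method [23] solves it in time polynomial in $d,U,N,N_{\rm off},B$ and $|\mathcal X||\mathcal A|$.

### 5.2 Theoretical Results for Algorithm 2

Write $e_t=\theta_t-\theta^*$. Lemma 1 concerns the run in which all $T$ rounds are completed regardless of the budget.

**Lemma 1 (Audit inequality).** Suppose $b_{t,h}\le1/4$ always. With probability at least $1-\delta$, every auditor satisfies

$$\sum_{t=1}^T\langle\nabla f_h(\theta_t),e_t\rangle\le L+4\sum_{t=1}^Tb_{t,h}.$$

**Theorem 2 (Gluing).** Fix any matrices $M_u\succeq0$ and any estimates $\tilde\theta_u\in\Theta$. With probability at least $1-2\delta$, Algorithm 2 stays within its budget and satisfies

$$\|\bar\theta-\theta^*\|_{M_u}^2\le\|\tilde\theta_u-\theta^*\|_{M_u}^2+\zeta s_u\quad\text{for every user }u, \tag{2}$$

$$\|\bar\theta-\theta^*\|_\Sigma^2\le\zeta d, \tag{3}$$

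$$\langle\theta^*,\mu(\pi)-\mu(\hat\pi)\rangle\le\langle\theta^*-\bar\theta,\mu(\pi)\rangle+2\sqrt\zeta\quad\text{for every policy }\pi. \tag{4}$$

Inequality (2) has leading constant one and holds in all $U$ norms at once. The matrices may be singular and need not commute, and any number of the local estimates may be wrong. Summing (2) over a set of users gives the main upper bound.

**Theorem 3.** Run Algorithm 2 with a replay design on the output of Algorithm 1. With probability at least $1-3\delta$, for every $S\subseteq[U]$, every policy $\pi$ and every splitting $\mu(\pi)=\mu_1+\mu_2$,

$$\langle\theta^*,\mu(\pi)-\mu(\hat\pi)\rangle\le\sqrt{E_S+2\zeta N_{\rm off}k_S}\;\|\mu_1\|_{M_S^{-1}}+\sqrt{\zeta d}\;\|\mu_2\|_{\Sigma^{-1}}+2\sqrt\zeta. \tag{5}$$

In particular,

$$\mathrm{SubOpt}(\hat\pi)\le\tilde O\left(\min_{S}\sqrt{\frac{d+|S|+\Gamma_S+k_SN_{\rm off}/N}{\kappa}}\;\|\mu(\pi^*)\|_{M_S^{-1}}+\frac1{\sqrt{\kappa N}}\right).$$

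The terms $d+|S|$, $\Gamma_S$ and $k_SN_{\rm off}/N$ are the noise, the bias and the price of not knowing $S$. The part $\mu_2$ in (5) accounts for directions that the logs miss. Thus the same queries both verify the logs and fill their gaps.

**Corollary 1.** If $|S^*|\le d$ and $N\ge(k_{S^*}/d)N_{\rm off}$, then on the same event

$$\mathrm{SubOpt}(\hat\pi)\le\tilde O\Big(\sqrt{d/\kappa}\;\|\mu(\pi^*)\|_{(M_{S^*}+N\Sigma)^{-1}}+1/\sqrt{\kappa N}\Big).$$

The first term is the usual pessimistic guarantee for a learner who is told $S^*$ and pools its logs with $N$ queries from $Q$.

**Remark 2 (Comparison with prior results).** Theorem 3 applies in particular to the neighbor set of [1], for every threshold $\hat\gamma$. On their confidence event, that set has $\Gamma_S\le4\hat\gamma^2N_{\mathcal W}$, so the bias term here is smaller by a factor of order $\sqrt d$. Theorem 3 also applies to $S^*$ when no two of its members can be linked. It does not dominate [1] on every instance. If each user is well covered and the clusters are separated, their method needs no queries, whereas (5) retains terms in $1/N$.

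**Remark 3 (Known logging distributions).** Suppose the comparisons are drawn independently from known distributions. Then Theorems 1 and 3 hold for $S\subseteq S^*$ with each $M_u$ replaced by its expectation, and with replay drawn from those distributions (see the end of Appendix A.1). A common logging distribution gives $k=1$, even if every user has far fewer than $d$ comparisons.

### 5.3 Further Results in Polynomial Time

Algorithm 1 enumerates a net. It can be skipped if the likelihoods themselves serve as auditors.

**Theorem 4.** Run Algorithm 2 with a replay design and user auditors $f_u=\Lambda_u/(16vN_{\rm off})$. This takes polynomial time. With probability at least $1-4\delta$, inequality (5) holds for $S=S^*$ with $E_S+2\zeta N_{\rm off}k_S$ replaced by

$$\frac{6(d+\log(1/\delta))}{\kappa^2}+\frac{2\zeta N_{\rm off}|S^*|}\kappa=\tilde O\Big(\frac{d+|S^*|N_{\rm off}/N}{\kappa^2}\Big).$$

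This remains true if an adversary who sees all offline data chooses the answers of the users outside $S^*$.

## 6 The Minimax Rate

Let $\mathcal P(d,U,n,k,C)$ consist of the instances with $B=1$, dimension at most $d$, $U$ users with $n$ comparisons each, total leverage at most $k$, and coverage coefficient at most $C$. Thus $N_{\rm off}=Un$. The learner knows everything except the parameters $\theta_u$.

**Theorem 5.** Let $N\ge1$, and let $d,U,n,k,C$ be powers of two with

$$n\ge2,\qquad2^{10}\le C\le d,\qquad4\log_2C\le k\le U\le d\le nk .$$

Put $\psi=\min\Big\{1,\sqrt{C\min\{d/N,\ d/N_{\rm off}+k/N\}}\Big\}$. For an absolute constant $c_0>0$,

$$\frac{c_0\,\psi}{(\log C)^{3/2}}\le\inf_{\text{learners}}\ \sup_{\mathcal P(d,U,n,k,C)}\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le\tilde O(\psi).$$

The lower bound uses instances with at most two clusters.

The inequality $k\le U$ holds for the total leverage of any instance, and $d\le nk$ holds whenever the logs span $\mathbb R^d$. The condition $U\le d$ describes the regime of the experiments in [1], where $U=40$ and $d=768$.

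**Remark 4 (The price of unknown clusters).** Suppose the logs are large enough for a learner who knows $S^*$ to reach a small error $\varepsilon$ without queries. A learner who does not know $S^*$ needs $\tilde\Theta(Ck/\varepsilon^2)$ queries. This compares with order $Cd/\varepsilon^2$ for learning from queries alone. Matching the known-cluster rate $\sqrt{Cd/N_{\rm off}}$ takes $N=\tilde\Theta(kN_{\rm off}/d)$.

**Remark 5 (Why the factor $C$ is unavoidable).** Any single policy can be evaluated with $\tilde O(1/\varepsilon^2)$ queries, regardless of coverage. One might therefore hope to pay only $1/\varepsilon^2$ for each of the $U$ membership bits. The construction in Appendix A.6 rules this out. In each of its components, every guess of the cluster recommends its own action, and all wrong guesses have exactly the same value. Evaluating a wrong guess does not reveal which user was wrongly trusted.

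## 7 Conclusion

Unknown clusters add $k/N$ to the known-cluster term $d/N_{\rm off}$, and this addition is necessary. It can be achieved without recovering the clusters, by replaying logged comparisons and reweighting users.

Two questions remain open. The first is whether the rate with $k\ll|S^*|$ is attainable in polynomial time; by Theorem 2, an efficient replacement for Algorithm 1 would suffice. The second is whether the term $|S^*|/N_{\rm off}$ is necessary when the cluster has more than $d$ members.

## Appendix A: Detailed Proofs

### A.1 Proof of Theorem 1

Fix $S$ and put $\delta_S=\delta/(2e(U+1)^{|S|})$. Define

$$R_u(\theta)=e^{(\Lambda_u(\theta_u)-\Lambda_u(\theta))/2},\qquad Z_u=\mathbb E_{\theta\sim\nu_u}R_u(\theta),\qquad D_u(\theta)=-\log\mathbb E\,R_u(\theta),$$

where the last expectation is over the answers of user $u$. Then $q_u=\nu_uR_u/Z_u$.

*Step 1: the normalizers.* Let $\theta^\circ\in\mathcal N$ be within $1/N_{\rm off}$ of $\theta^*$. In the update of $\nu$, keep only the second summand for $u\in S$ and only the first for $u\notin S$. Since $(U/(U+1))^U\ge1/e$,

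$$1\ge\nu_{U+1}(\theta^\circ)\ge\frac1{e|\mathcal N|}\prod_{u\in S}\frac{R_u(\theta^\circ)}{(U+1)Z_u}.$$

The logistic loss is $1$-Lipschitz, so

$$-\sum_{u\in S}\log Z_u\le\log|\mathcal N|+|S|\log(U+1)+\frac32+\frac12\sum_{u\in S}\big(\Lambda_u(\theta^*)-\Lambda_u(\theta_u)\big).$$

The loss is also $1/4$-smooth. A sample $(z,y)$ of user $u$, with $\Delta=\langle\theta^*-\theta_u,z\rangle$, therefore contributes at most $(\sigma(\langle\theta_u,z\rangle)-y)\Delta+\Delta^2/8$ to the last sum. By Hoeffding's lemma and Markov's inequality, that sum is at most $\Gamma_S/4+\log(1/\delta_S)$ with probability at least $1-\delta_S$.

*Step 2: the posteriors.* Let $A_u=\mathbb E_{\theta\sim\nu_u}[R_u(\theta)e^{D_u(\theta)}]$. The distribution $\nu_u$ depends only on earlier users, so $A_u$ has conditional mean one given their data. Hence $\sum_{u\in S}\log A_u\le\log(1/\delta_S)$ with probability at least $1-\delta_S$. Jensen's inequality gives $\mathbb E_{q_u}D_u\le\log A_u-\log Z_u$. Together with Step 1,

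$$\sum_{u\in S}\mathbb E_{q_u}D_u\le\log|\mathcal N|+\frac52|S|\log(U+1)+\frac32\log\frac{15}\delta+\frac{\Gamma_S}8. \tag{6}$$

*Step 3: squared error.* Let $\alpha(x)=\arcsin\sqrt{\sigma(x)}$. On $[-B,B]$ we have $\alpha'=\sqrt{\sigma'}/2\ge\sqrt\kappa/2$. The Hellinger affinity of the Bernoulli laws with means $\sigma(x)$ and $\sigma(x')$ is $\cos(\alpha(x)-\alpha(x'))$, and affinities multiply over independent samples. For $|t|<\pi/2$,

$$-\log\cos t\ge1-\cos t\ge4t^2/\pi^2 .$$

Thus $D_u(\theta)\ge\frac\kappa{10}\|\theta-\theta_u\|_{M_u}^2$. By convexity and the triangle inequality,

$$\sum_{u\in S}\|\tilde\theta_u-\theta^*\|_{M_u}^2\le\frac{20}\kappa\sum_{u\in S}\mathbb E_{q_u}D_u+2\Gamma_S\le E_S,$$

where the last step uses (6) and $\kappa\le1/4$. Finally, $\sum_S2\delta_S=\frac\delta e(1+\frac1{U+1})^U\le\delta$. ∎

For Remark 3, let the expectation defining $D_u$ also run over the comparisons. The last sum in Step 1 vanishes for $S\subseteq S^*$, and Step 3 uses $-\log\mathbb E\cos t\ge\mathbb E(1-\cos t)$. The remaining steps are unchanged.

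### A.2 Proof of Lemma 1

Let $g_{t,h}=\langle\nabla f_h(\theta_t),e_t\rangle$, and let $\mathbb E_t$ condition on everything before $z_t$ is drawn. Lemma 2 gives $\mathbb E_t\hat e_t=e_t$, and

$$\mathbb E_tx_{t,h}=g_{t,h},\qquad\mathbb E_tx_{t,h}^2\le v\,\mathbb E_t\langle\nabla f_h(\theta_t),\Sigma_t^{-1}z_t\rangle^2=b_{t,h}.$$

Drop the indices, and write $p=1+x+x^2\ge3/4$. The update factor $p-b$ is at least $1/2$, so all weights stay positive.

*Upper bound on the weights.* Let $W_t=\sum_hw_{t,h}$, so that $W_1$ is the number of auditors. We have $\mathbb E_t(p-b)\le1+g$. The fitting condition with $\theta=\theta^*$ then gives $\mathbb E_tW_{t+1}\le(1+1/T)W_t$. By Markov's inequality, $W_{T+1}\le2eW_1/\delta$ with probability at least $1-\delta/2$.

*Lower bound on each weight.* Since $p(1-x+x^2)=1+x^2+x^4\ge1$,

$$\frac1{p-b}=\frac1p+\frac b{p(p-b)}\le1-x+x^2+3b .$$

Hence $\mathbb E_t[1/(p-b)]\le1-g+4b\le e^{-g+4b}$. It follows that

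$$\exp\Big(\sum_{t\le T}(g_{t,h}-4b_{t,h})\Big)\Big/w_{T+1,h}$$

has mean at most one. With probability at least $1-\delta/2$, it is at most $2W_1/\delta$ for every $h$. Combining this with $w_{T+1,h}\le W_{T+1}$ and taking logarithms proves the lemma. ∎

### A.3 Proof of Theorem 2

By Lemma 2, the budget is exceeded with probability at most $e^{-T}\le\delta$. We check the hypothesis of Lemma 1 for each kind of auditor and then apply it. We use

$$\Sigma_t\succeq\tfrac12\Sigma,\qquad\Sigma_t\succeq\tfrac12\mu(\pi_t)\mu(\pi_t)^\top .$$

*User auditors.* For any $y$, $\|M_uy\|_{\Sigma^{-1}}^2\le s_u\|y\|_{M_u}^2$. Therefore

$$b_{t,u}\le2v\eta_u^2s_u\|\theta_t-\tilde\theta_u\|_{M_u}^2=\frac{\eta_u}8\|\theta_t-\tilde\theta_u\|_{M_u}^2 .$$

This is at most $1/4$, because $\|\theta_t-\tilde\theta_u\|_{M_u}^2\le s_u\|\theta_t-\tilde\theta_u\|_\Sigma^2\le4B^2s_u$. By polarization,

$$\langle\nabla f_u(\theta_t),e_t\rangle=\frac{\eta_u}2\Big(\|\theta_t-\tilde\theta_u\|_{M_u}^2+\|e_t\|_{M_u}^2-\|\tilde\theta_u-\theta^*\|_{M_u}^2\Big).$$

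The first term on the right is at least $4b_{t,u}$. Lemma 1 thus yields

$$\frac1T\sum_t\|e_t\|_{M_u}^2\le\|\tilde\theta_u-\theta^*\|_{M_u}^2+\frac{2L}{\eta_uT}.$$

The last term equals $\zeta s_u$, and (2) follows by convexity.

*Coordinate and policy auditors.* Each has gradient $\eta_0y_t$ with $\|y_t\|^2_{\Sigma_t^{-1}}\le2$. Hence $b_{t,h}\le2v\eta_0^2=L/(4T)\le1/4$, and Lemma 1 gives

$$\frac1T\sum_t\langle y_t,e_t\rangle\le\frac{2L}{\eta_0T}=\sqrt\zeta. \tag{7}$$

For the coordinate auditors, (7) bounds every coordinate of $\Sigma^{1/2}(\bar\theta-\theta^*)$ by $\sqrt\zeta$ in absolute value. This proves (3).

For (4), write

$$\langle\theta^*,\mu(\pi)-\mu(\pi_t)\rangle=-\langle e_t,\mu(\pi)\rangle+\langle\theta_t,\mu(\pi)-\mu(\pi_t)\rangle+\langle e_t,\mu(\pi_t)\rangle .$$

The middle term is at most $\tau\log|\mathcal A|=1/N\le\sqrt\zeta$. Average over $t$ and apply (7) with $y_t=\mu(\pi_t)$. ∎

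### A.4 Proofs of Theorem 3 and Corollary 1

Apply Theorem 2 conditionally on the offline data. Sum (2) over $u\in S$ and use Theorem 1 and (1). This gives

$$\|\bar\theta-\theta^*\|_{M_S}^2\le E_S+2\zeta N_{\rm off}k_S .$$

In (4), split $\mu(\pi)=\mu_1+\mu_2$ and apply the Cauchy–Schwarz inequality to each part, using this bound and (3). This proves (5).

For the corollary, let $y=(M_{S^*}+N\Sigma)^{-1}\mu(\pi^*)$, and take $\mu_1=M_{S^*}y$ and $\mu_2=N\Sigma y$. Then

$$\|\mu_1\|^2_{M_{S^*}^{-1}}+\tfrac1N\|\mu_2\|^2_{\Sigma^{-1}}=\|\mu(\pi^*)\|^2_{(M_{S^*}+N\Sigma)^{-1}} .$$

Under the hypotheses, both $E_{S^*}+2\zeta N_{\rm off}k_{S^*}$ and $N\zeta d$ are $\tilde O(d/\kappa)$. ∎

### A.5 Proof of Theorem 4

Let $S=S^*$ and $\eta=1/(16vN_{\rm off})$. By (1), $\Sigma_t\succeq M/(4N_{\rm off})$, so

$$4b_{t,u}\le\eta\|\nabla\Lambda_u(\theta_t)\|_{M^{-1}}^2 .$$

For any reals $a_i$ we have $\|\sum_ia_iz_u^i\|_{M^{-1}}^2\le\sum_ia_i^2$. The gradient $\nabla\Lambda_u$ has this form with $|a_i|\le1$. Hence $4b_{t,u}\le\eta N_u\le1$ for every user, whatever the answers. Lemma 1 therefore applies, and (3) and (4) hold as before.

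For $u\in S$, define

$$a_{t,i}=\sigma(\langle\theta_t,z_u^i\rangle)-\sigma(\langle\theta^*,z_u^i\rangle),\qquad G_{t,u}=\sum_ia_{t,i}\langle e_t,z_u^i\rangle,\qquad\xi_u=\sum_i\big(y_u^i-\sigma(\langle\theta^*,z_u^i\rangle)\big)z_u^i .$$

Then $\nabla\Lambda_u(\theta_t)=\sum_ia_{t,i}z_u^i-\xi_u$. Since $\kappa\le\sigma'\le1/4$ on $[-B,B]$,

$$G_{t,u}\ge\kappa\|e_t\|_{M_u}^2,\qquad\sum_ia_{t,i}^2\le G_{t,u}/4 .$$

Consequently $4b_{t,u}\le\eta\big(G_{t,u}/2+2\|\xi_u\|^2_{M_S^{-1}}\big)$, while $\langle\nabla f_u(\theta_t),e_t\rangle=\eta(G_{t,u}-\langle\xi_u,e_t\rangle)$.

Put $\bar e=\bar\theta-\theta^*$. Apply Lemma 1, sum over $u\in S$, and use convexity:

$$\kappa\|\bar e\|_{M_S}^2\le2\Big\|\sum_{u\in S}\xi_u\Big\|_{M_S^{-1}}\|\bar e\|_{M_S}+4\sum_{u\in S}\|\xi_u\|_{M_S^{-1}}^2+\zeta N_{\rm off}|S| .$$

Both $\|\sum_u\xi_u\|^2_{M_S^{-1}}$ and $\sum_u\|\xi_u\|^2_{M_S^{-1}}$ are quadratic forms in the centered answers of the cluster. The first matrix is an orthogonal projection of rank at most $d$, and the second is its block-diagonal part. By Lemma 3, with probability at least $1-2\delta$ both forms are at most $\chi=d+\log(1/\delta)$.

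Now use $2\sqrt\chi\,\|\bar e\|_{M_S}\le\frac\kappa2\|\bar e\|_{M_S}^2+2\chi/\kappa$ and $\kappa\le1/4$ to obtain

$$\|\bar e\|_{M_S}^2\le\frac{6\chi}{\kappa^2}+\frac{2\zeta N_{\rm off}|S|}\kappa .$$

Conclude as in A.4. ∎

### A.6 Proof of Theorem 5

**Upper bound.** Take $\delta=1/(4N)$ and apply (5) with $S=S^*$, so that $|S|\le U\le d$. The splitting $\mu_2=0$ gives $\tilde O(\sqrt{C(d/N_{\rm off}+k/N)})$. The splitting $\mu_1=0$ gives $\tilde O(\sqrt{Cd/N})$, since $\|\mu(\pi^*)\|^2_{\Sigma^{-1}}\le2C$ by (1). We always have $\mathrm{SubOpt}\le1$ and $\psi\ge N^{-1/2}$. These two facts absorb the failure event, the term $2\sqrt\zeta$, and the case $T<L$.

**Lower bound.** Since

$$\min\Big\{\frac dN,\frac d{N_{\rm off}}+\frac kN\Big\}\le\frac{2d}{N+N_{\rm off}}+\frac kN,$$

it suffices to give one family of instances for each term on the right.

In both families the reference action has feature zero, and $\Theta=\{\theta:\max_z|\langle\theta,z\rangle|\le1\}$. A *probe* $z$ is realized by an extra context of $\rho$-probability zero whose actions have features $0$ and $z$. We use Pinsker's inequality, the chain rule for relative entropy, and

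$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(x))\,\|\,\mathrm{Ber}(\sigma(x'))\big)\le(x-x')^2/8. \tag{8}$$

**Family I: one cluster.** This is an Assouad argument. All users share a parameter $\theta$ drawn uniformly from $\{\pm\Delta\}^d$, where

$$\varepsilon^2:=C\Delta^2=\frac14\min\Big\{1,\frac{Cd}{N+N_{\rm off}}\Big\}.$$

There are $d/C$ equally likely contexts. Each owns $C$ coordinates, and its non-reference actions have features $\{\pm C^{-1/2}\}^C$ on those coordinates. The probes are the standard basis vectors. All reward differences are at most $2\varepsilon\le1$.

Split the coordinates into $k$ equal groups and assign $U/k$ users to each. Every user logs each probe of its group $nk/d$ times. The total leverage is $k$, and $M=(N_{\rm off}/d)I$. Since $\|\mu(\pi^*)\|_2^2=C/d$, the coverage coefficient is $C$.

Let $P_\theta$ be the law of all observations, and let $\theta^{(i)}$ be $\theta$ with coordinate $i$ flipped. Every query has squared norm at most $4$, so (8) gives

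$$\frac1d\sum_i\mathrm{KL}(P_\theta\|P_{\theta^{(i)}})\le\frac{\Delta^2(4N+N_{\rm off})}{2d}\le\frac12 .$$

Let $a_i\in[-1,1]$ be $\sqrt C$ times the mean $i$-th feature of $\hat\pi$ in the context owning $i$. Then

$$\mathrm{SubOpt}(\hat\pi)=\varepsilon\Big(1-\frac1d\sum_ia_i\operatorname{sign}\theta_i\Big).$$

Pairing $\theta$ with $\theta^{(i)}$ shows that $\mathbb E[a_i\operatorname{sign}\theta_i]\le\mathbb E_\theta\mathrm{TV}(P_\theta,P_{\theta^{(i)}})$. The average of these distances over $i$ is at most $1/2$. Hence $\mathbb E\,\mathrm{SubOpt}\ge\varepsilon/2$.

**Family II: two clusters.** Let $\lambda$ be the power of two in $[\log_2C,\,2\log_2C)$. Then $\lambda\ge16$ and $C\ge4\lambda^2$. Define the powers of two

$$K=\frac k{2\lambda},\qquad c=\min\Big\{K,\frac C{4\lambda^2}\Big\},\qquad R=2^m=\frac C{\lambda^2c}=\max\Big\{4,\frac{2C}{\lambda k}\Big\}.$$

The hypotheses imply $2\le m<\lambda$, $R/2\le n$ and $2KR\le d$. Set

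$$\varepsilon^2:=c\Delta^2=\min\Big\{1,\frac{cRK}{64N}\Big\}=\min\Big\{1,\frac{Ck}{128\lambda^3N}\Big\}.$$

*Features.* Take $K$ complete binary trees of depth $m$, with one coordinate for each non-root node. The dimension is at most $2KR\le d$. Identify nodes at level $i$ with strings in $\{0,1\}^i$. For a leaf $\omega\in\{0,1\}^m$ of tree $j$, let $\mathbf p_{j,\omega}$ be the indicator vector of the $m$ nodes on its path.

There are $K/c$ equally likely contexts, each owning $c$ trees. A non-reference action picks a leaf $\omega_j$ in each of these trees and has feature $c^{-1/2}\sum_j\mathbf p_{j,\omega_j}$. Each node at level $i$ also has a probe, equal to $\sqrt{2^i/R}$ times its basis vector.

*Parameters.* Let $\theta^{j,\omega}$ be the vector supported on tree $j$ with

- value $\Delta$ at the level-one node on the path to $\omega$;
- value $-\Delta$ at the sibling of each node of that path at levels $2,\dots,m$;
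- value $0$ elsewhere.

A different path either leaves $\omega$ at level one and meets no nonzero node, or leaves it later and collects $\Delta-\Delta$. Therefore

$$\langle\theta^{j,\omega},\mathbf p_{j,\omega'}\rangle=\Delta\,\mathbf 1\{\omega'=\omega\}. \tag{9}$$

Draw leaves $\omega_1^*,\dots,\omega_K^*$ independently and uniformly, and put $\theta^*=\sum_j\theta^{j,\omega_j^*}$. The second cluster has the fixed parameter $\theta'$, equal to $\Delta$ at all level-one nodes and $0$ elsewhere. Under either parameter, all reward differences are at most $\varepsilon\le1$.

*Users.* For each tree $j$, level $i$ and bit $\beta$, there are $U/k$ users of type $(j,i,\beta)$. Each logs, equally often, the probes of the $2^{i-1}\le n$ level-$i$ nodes of tree $j$ that end in $\beta$. Such a user has parameter $\theta^*$ if the $i$-th bit of $\omega_j^*$ is $\beta$, and $\theta'$ otherwise.

This accounts for $Um/\lambda<U$ users. The others, including the test user, have parameter $\theta^*$ and log only the trivial comparison $z=0$.

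The parameters $\theta^*$ and $\theta'$ agree on every node logged by a member of $S^*$. Hence the law of the offline data does not depend on the hidden leaves.

*Membership in the class.* Different types log disjoint coordinates, so the total leverage is $2Km\le k$. By (9), $\pi^*$ picks the hidden leaves. Thus $\mu(\pi^*)$ has $Km$ nonzero entries, each equal to $\sqrt c/K$. All of them lie at nodes logged by $S^*$, where the diagonal matrix $M_{S^*}$ has entry

$$\frac Uk\cdot\frac n{2^{i-1}}\cdot\frac{2^i}R=\frac{2N_{\rm off}}{kR}.$$

The coverage coefficient is therefore $\frac{mc}K\cdot\frac{kR}2=\lambda mcR\le C$.

*Information in a query.* Charge tree $j$ the cost $1/c$ for a query in the context owning it, and the cost $1$ for a query of one of its probes. Each query has total cost at most one. For every query $z$,

$$\frac1R\sum_\omega\langle\theta^{j,\omega},z\rangle^2\le\frac{2\Delta^2}R\,\mathrm{cost}_j(z). \tag{10}$$

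For a comparison of two actions this follows from (9), since at most two leaves of tree $j$ are involved. For a level-$i$ probe, the node is nonzero for a fraction $2^{-i}$ of the leaves, so the left side equals $\Delta^2/R$.

*Conclusion.* Let $p_j(\omega)$ be the probability that $\hat\pi$ picks leaf $\omega$ of tree $j$ in the context owning it. Then

$$\mathrm{SubOpt}(\hat\pi)=\varepsilon\Big(1-\frac1K\sum_jp_j(\omega_j^*)\Big).$$

Let $\tilde p_j=p_j$ if the total cost of tree $j$ is at most $8N/K$, and $\tilde p_j=0$ otherwise. In every run, $\tilde p_j\neq p_j$ for at most $K/8$ trees.

Fix $j$ and the hidden leaves of the other trees. Stop the learner just before the cost of tree $j$ would exceed $8N/K$. The stopped transcript, including the offline data and the learner's randomness, determines $\tilde p_j$.

Let $P_\omega$ be the law of this transcript when $\omega_j^*=\omega$. Let $P_0$ be its law when the offline data are generated as before but the active answers use $\theta^*$ with its tree-$j$ part set to zero. The law $P_0$ does not depend on $\omega$. By (8) and (10),

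$$\frac1R\sum_\omega\mathrm{KL}(P_0\|P_\omega)\le\frac18\cdot\frac{2\Delta^2}R\cdot\frac{8N}K\le\frac1{32}.$$

Since $\sum_\omega\tilde p_j(\omega)\le1$, Pinsker's inequality gives

$$\frac1R\sum_\omega\mathbb E_{P_\omega}\tilde p_j(\omega)\le\frac1R+\frac18\le\frac38 .$$

Averaging over $j$ and the other leaves yields $\mathbb E\frac1K\sum_jp_j(\omega_j^*)\le\frac38+\frac18=\frac12$. Hence $\mathbb E\,\mathrm{SubOpt}\ge\varepsilon/2$.

Taking the harder of the two families proves the lower bound. ∎

## Appendix B: Technical Lemmas

**Lemma 2 (Inverse binomial sampling; cf. [19]).** A measurement $r$ of $z$ satisfies $\mathbb Er=\langle\theta^*,z\rangle$ and $\mathbb E(\langle\theta,z\rangle-r)^2\le22B^2$ for every $\theta\in\Theta$. Moreover, $T=\lfloor\kappa N/4\rfloor$ adaptively chosen measurements use more than $N$ queries with probability at most $e^{-T}$.

*Proof.* Let $p=\sigma(\langle\theta^*,z\rangle)$. Then

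$$\mathbb EH_{I_1-1}=\sum_{j\ge1}\frac{\mathbb P(I_1>j)}j=\sum_{j\ge1}\frac{(1-p)^j}j=-\log p .$$

Likewise $\mathbb EH_{I_0-1}=-\log(1-p)$, which gives the mean.

We have $H_{I-1}\le1+\log I$, and $(1+\log x)^2$ is concave on $[1,\infty)$. Hence

$$\mathbb EH_{I_1-1}^2\le(1+\log(1/p))^2\le(B+2)^2,$$

and the same bound holds for $I_0$. One of the two harmonic numbers is always zero, so $\mathbb Er^2\le2(B+2)^2$. Therefore $\mathbb E(\langle\theta,z\rangle-r)^2\le4B^2+2(B+2)^2\le22B^2$.

Each query after the first in a measurement ends that measurement with conditional probability at least $\min\{p,1-p\}\ge\kappa$. The budget is thus exceeded with probability at most $\mathbb P(\mathrm{Bin}(N-T,\kappa)<T)$. This binomial has mean at least $3.75T$, and the Chernoff bound gives $\exp(-2.75^2T/7.5)\le e^{-T}$. ∎

**Lemma 3 (Quadratic forms).** Let $X$ have independent centered coordinates, each supported in an interval of length one. If $0\preceq P\preceq I$ and $\operatorname{tr}P\le d$, then $X^\top PX\le d+\log(1/\delta)$ with probability at least $1-\delta$.

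*Proof.* By Hoeffding's lemma, $X$ is subgaussian with variance proxy $1/4$. For such a vector, the main theorem of [24] states that, with probability at least $1-e^{-t}$,

$$X^\top PX\le\tfrac14\Big(\operatorname{tr}P+2\sqrt{t\operatorname{tr}P^2}+2t\|P\|\Big).$$

The right side is at most $d+t$. Take $t=\log(1/\delta)$. ∎
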